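# Sharp Computational Thresholds for List-Decodable Linear Regression with Batches via Nonnegative Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian linear regression in $d$ dimensions when the data arrive in batches of $n$ examples, only an $\alpha$-fraction of the batches is genuine, and the learner may return a short list. A number of batches linear in $d$ suffices statistically, but the number needed by efficient algorithms was unknown. For $n=1$, the known upper and lower bounds on the exponent of $d$ were different powers of $1/\alpha$. For larger $n$, it was open whether batches of size polylogarithmic in $1/\alpha$ permit a fully polynomial algorithm. We determine the exponent for every fixed $n$ and $\alpha$ by giving a polynomial-time algorithm and a statistical query lower bound that agree up to logarithmic factors. The exponent is given by a dimension-free extremal problem for nonnegative polynomials. It equals $\lfloor 1/\alpha\rfloor$ when $n=1$, equals one exactly when $n\ge\lfloor1/\alpha\rfloor$, and is unbounded when $n=\alpha^{-o(1)}$. The same extremal problem gives the best error attainable from $\tilde O(d^t)$ batches, including its constant.

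## 1 Introduction

Many learning systems pool small datasets from sources that cannot be audited. In a federated survey, for example, each participant supplies a handful of labeled records, and one attacker may control most of the accounts. No single estimate can then be trusted. List-decodable learning (Charikar et al., 2017) asks instead for a short list of estimates, one of which is accurate. In linear regression, such a list can be found by exhaustive search from a number of examples linear in the dimension $d$ (Diakonikolas et al., 2021). The question is how much more data an *efficient* learner needs.

The first line of work concerns sources with one example each. When an $\alpha$-fraction of the examples is clean and the clean covariates are standard Gaussian, the algorithms of Karmalkar et al. (2019) and Raghavendra and Yau (2020) use $d^{\mathrm{poly}(1/\alpha)}$ examples, with stated exponents of order $\alpha^{-4}$. Diakonikolas et al. (2021) proved a statistical query (SQ) lower bound of $d^{\Omega(1/\sqrt\alpha)}$. The order of the exponent was left undetermined.

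A second line of work lets each source supply a *batch* of $n$ examples. Das et al. (2023) obtained a fully polynomial algorithm for $n=\tilde\Omega(1/\alpha)$. Diakonikolas et al. (2025) reduced the batch size to order $\alpha^{-\delta}$, at a cost of $d^{O(1/\delta)}$ batches. They also gave evidence that batches much smaller than $\log(1/\alpha)$ do not suffice. Batch sizes between $\log(1/\alpha)$ and $\alpha^{-o(1)}$ remained unresolved. Models in which the other sources are honest but different are studied by Kong et al. (2020) and Jain et al. (2024). When all sources are Gaussian regressions with a common noise level, Cao et al. (2026) recently learned the mixture in polynomial time without batches. These results do not cover adversarial batches.

**Our Contribution.** We close both gaps. We define a *masking cost* $\Gamma_t(n,\rho)$, which measures the total mass needed to conceal one unit of clean data from polynomials of degree $2t$. Here $\rho$ is the correlation between signal and label. If $\alpha\Gamma_t>1$, an efficient algorithm makes progress from $\tilde O(d^t)$ batches. If $\alpha\Gamma_t<1$, SQ algorithms need $\tilde\Omega(d^{t+1})$.

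The algorithm has two stages. The first uses the residuals of a pilot estimate to reweight the batches, and extracts a direction correlated with the pilot's error. The second descends along such directions and prunes the resulting list. Our results are as follows.

- For all fixed $n$ and $\alpha$, we identify an integer $t^*$ such that $\tilde O(d^{t^*})$ batches suffice in polynomial time and SQ algorithms need $\tilde\Omega(d^{t^*})$. Our list has the optimal size $\lfloor1/\alpha\rfloor$.
- For $n=1$ we obtain $t^*=\lfloor1/\alpha\rfloor$, which improves both the known upper bound and the known lower bound.
- We show that no fully polynomial SQ algorithm exists for $n=\alpha^{-o(1)}$. The exponent $O(1/\delta)$ of Diakonikolas et al. (2025) has the optimal order.
- For every $t$, we determine the optimal error from $\tilde O(d^t)$ batches with its exact constant.

We use several earlier ideas. Filtering goes back to Diakonikolas et al. (2016). Minimizing a norm over pseudo-distributions to force correlation with a planted solution appears in Hopkins and Steurer (2017), Karmalkar et al. (2019), and Raghavendra and Yau (2020). Alternating residual updates with pruning follows Diakonikolas et al. (2025). Our lower bound uses the framework of Feldman et al. (2017) and the hidden-direction constructions of Diakonikolas et al. (2017, 2019, 2021). For uncontaminated single-index models, Damian et al. (2024) characterize the analogous exponent through conditional moments. The duality between point masses and nonnegative polynomials is classical (Akhiezer, 1965). What is new is the masking cost and a filter that reaches it without losing a constant factor.

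**Notations:** Let $\gamma_n=N(0,I_n)$, and let $h_\nu$, $\nu\in\mathbb N^n$, be its orthonormal Hermite polynomials, of degree $|\nu|=\sum_l\nu_l$. Norms $\|p\|_q$ of polynomials are taken in $L_q(\gamma_n)$. For $\rho\in[0,1]$, put $U_\rho p(y)=\mathbb E_{z\sim\gamma_n}p(\rho y+\sqrt{1-\rho^2}z)$, so that $U_\rho h_\nu=\rho^{|\nu|}h_\nu$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. Unless stated otherwise, constants may depend on $n,\alpha,t$ and the accuracy $r$, but on nothing else.

## 2 Method: Filtering with Normalized Polynomial Scores

### 2.1 Problem Setup

We observe $m$ batches $(X_i,y_i)\in\mathbb R^{n\times d}\times\mathbb R^n$, with $d\ge2$. In a *clean* batch, $X_i$ has independent $N(0,1)$ entries and
$$y_i=X_i\beta+\sigma_0z_i,$$
where $z_i\sim\gamma_n$ is independent of $X_i$. At least an $\alpha$-fraction of the batches is clean, with $\alpha\in(0,1)$. The *error* of a list $\mathcal L\subset\mathbb R^d$ is $\min_{b\in\mathcal L}\|b-\beta\|$.

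**Masking cost.** Let $\mathcal P_t$ be the set of polynomials on $\mathbb R^n$ of degree at most $2t$ that are nonnegative everywhere and have mean one under $\gamma_n$. This set is convex and compact (Lemma F.1). Define
$$g_\rho(y)=\max_{p\in\mathcal P_t}U_\rho p(y),\qquad \Gamma_t(n,\rho)=\mathbb E_{y\sim\gamma_n}\,g_\rho(y).$$

To interpret this quantity, scale the clean labels to unit variance and let $u=X\beta/\|\beta\|$. On clean batches, $\mathbb E[p(u)\mid y]=U_\rho p(y)$, where $\rho$ is the correlation between $u_1$ and $y_1$. Suppose the adversary wants the first $2t$ moments of $u$ given $y$ to be standard Gaussian. Every $p\in\mathcal P_t$ is nonnegative, so the overall label density relative to $\gamma_n$ must be at least $\alpha g_\rho(y)$. This is possible only if $\alpha\Gamma_t(n,\rho)\le1$.

We have $\Gamma_0\equiv1$. For $t\ge1$, the function $\Gamma_t(n,\cdot)$ increases continuously and strictly from $1$ (Theorem 3.5). If $\alpha\Gamma_t(n,1)>1$, let $\rho_t\in(0,1)$ solve $\alpha\Gamma_t(n,\rho_t)=1$, and define the *critical radius*
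$$r_t=\rho_t\big/\sqrt{1-\rho_t^2}.$$
Otherwise set $r_t=\infty$. The *sample exponent* is
$$t^*(n,\alpha)=\min\{t:\alpha\Gamma_t(n,1)>1\}.$$

**Normalized scores.** A *score* is a continuous function $S$ on $\mathbb R^n\times\mathbb R^n$ such that $S(\cdot,y)\in\mathcal P_t$ for every $y$. Its Gaussian mean is one at every label, so the adversary cannot move this baseline by changing the label distribution. The basic example is
$$S(u,y)=\frac{\big(\sum_{|\nu|\le t}h_\nu(y)h_\nu(u)\big)^2}{K_t(y)},\qquad K_t(y)=\sum_{|\nu|\le t}h_\nu(y)^2. \tag{1}$$
When $u=y\sim\gamma_n$, this score has mean $\binom{n+t}{t}$.

**Pseudo-expectations.** A pseudo-expectation $\tilde{\mathbb E}$ is a linear functional on polynomials in $v\in\mathbb R^d$ of degree at most $2t$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}q^2\ge0$ for $\deg q\le t$, and $\tilde{\mathbb E}[(\|v\|^2-1)q]=0$ for $\deg q\le2t-2$. We write $\Sigma=\tilde{\mathbb E}[vv^\top]$. This matrix is positive semidefinite and has trace one. Evaluation at a unit vector is a pseudo-expectation.

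### 2.2 Two-Stage Estimator

Fix $t\ge1$ and a finite $r>r_t$. The constants $\eta,\lambda,c,\Lambda,W,A$ and the finite family of scores $\mathcal S$ are specified below.

**Stage 1: Reweighting (direction discovery).** The routine $\mathrm{Filter}(b,\Delta,S)$ takes a pilot estimate $b$, a scale $\Delta$ and a score $S$. It forms the polynomials $p_i=S(\cdot,(y_i-X_ib)/\Delta)$ and starts from weights $w_i=1$. Put
$$\ell_w(\tilde{\mathbb E})=\frac1m\sum_{i=1}^mw_i\big(\tilde{\mathbb E}\,p_i(X_iv)-1\big),\qquad \Phi_w(\tilde{\mathbb E})=\ell_w(\tilde{\mathbb E})-\lambda\|\Sigma\|_F^2. \tag{2}$$
The routine repeats the following steps.

1. Find $\tilde{\mathbb E}$ maximizing the concave function $\Phi_w$ to within $\eta^2/(8\lambda)$.
2. If $\Phi_w(\tilde{\mathbb E})<\eta$, stop. From an orthonormal eigenbasis of $\Sigma$, return the vectors with eigenvalue at least $c^2$, each with both signs.
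3. Otherwise let $\tau_i=(\tilde{\mathbb E}\,p_i(X_iv)-1)_+$ and $\tau_{\max}=\max_{i:w_i>0}\tau_i$. Replace each $w_i$ by $w_i(1-\tau_i/\tau_{\max})$.

**Stage 2: Descent and pruning.** The routine $\mathrm{Descend}(b_0,\Delta)$ returns all nodes of a tree with root $b_0$ and depth $\lceil\Lambda^2/c^2\rceil$. The children of a node $b$ are the points $b+(c\Delta/\Lambda)u$, where $u$ ranges over the outputs of $\mathrm{Filter}(b,\Delta,S)$ for all $S\in\mathcal S$.

Let $k=\lfloor1/\alpha\rfloor$, and let $(x_{i1},y_{i1})$ be the first example of batch $i$. The routine $\mathrm{Prune}(\mathcal L,\delta)$ says that $b$ *covers* batch $i$ if $|y_{i1}-\langle x_{i1},b\rangle|\le W\delta$. It scans $\mathcal L$ and keeps $b$ if $b$ covers more than $m/(k+1)$ batches that no previously kept vector covers.

**Choice of parameters.** Since $\alpha(k+1)>1$ and $r>r_t$, the following constants are positive:
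$$\theta=\frac{1}{2(k+1)}\Big(1-\frac1{\alpha(k+1)}\Big),\qquad W=\frac2{\sqrt\theta},\qquad A=\frac{2W}\theta,\qquad \Lambda=2A\max\{1,1/r\},$$
$$\eta=\min\Big\{1,\ \tfrac16\big(\alpha\Gamma_t(n,r/\sqrt{1+r^2})-1\big)\Big\}.$$
Lemma F.4 supplies the family $\mathcal S$ and a constant $B\ge1$. Neither depends on $d$. Finally, set
$$\kappa=\frac\eta B,\qquad \zeta=\frac{\kappa\eta}2,\qquad C_1=e^{2t}\binom{n+2t}{n},\qquad \lambda=\frac{C_1^4}{\kappa\zeta^3},\qquad c=\sqrt{\frac{\eta}{4\lambda}}.$$

> **Algorithm 1: List decoding with normalized scores**
>
> **Input:** the batches; $\alpha,t,r$; bounds $\sigma\ge\sigma_0$ and $R\ge\|\beta\|$.
>
> 1. Replace by zero every $X_i$ with $\|X_i\|_F>m^2$. Set $\mathcal L=\{0\}$ and $\Delta=R$.
> 2. While $\Delta\ge2A\max\{1,r\}\sigma$, set $\mathcal L\leftarrow\mathrm{Prune}\big(\bigcup_{b\in\mathcal L}\mathrm{Descend}(b,\Delta),\ \Delta/(2A)\big)$ and then halve $\Delta$.
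> 3. **Return** $\mathcal L$ and $\mathcal L^+=\bigcup_{b\in\mathcal L}\mathrm{Descend}(b,\Delta)$.

## 3 Theoretical Analysis

We first state the guarantee for Algorithm 1 and the matching lower bound, and then evaluate the threshold. The upper bound uses two assumptions.

**Assumption 3.1 (Contamination).** A fixed number $N\ge\alpha m$ of clean batches is drawn independently. An adversary inspects them, adds $m-N$ arbitrary batches, and orders the collection. We write $G$ for the set of clean indices.

**Assumption 3.2 (Known bounds).** The learner is given $\sigma,R>0$ with $\sigma_0\le\sigma$ and $\|\beta\|\le R$.

**Discussion of assumptions.** The corrupted batches need not be independent or follow any model. The bound $R$ affects only the running time, and does so logarithmically. For noiseless data, $\sigma$ may be taken arbitrarily small.

**Theorem 3.3 (Efficient recovery).** *Fix $n\ge1$, $\alpha\in(0,1)$, $t\ge1$ and a finite $r>r_t$. There is a constant $C$ such that, under Assumptions 3.1–3.2 and for $m\ge Cd^t\log d$, the output of Algorithm 1 satisfies the following with probability at least $0.99$.*

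1. ***Optimal list size:*** *$|\mathcal L|\le\lfloor1/\alpha\rfloor$, and $\mathcal L$ has error at most $C\sigma$.*
2. ***Sharp error:*** *$|\mathcal L^+|\le C$, and $\mathcal L^+$ has error at most $r\sigma$.*

*The algorithm uses $C\,m^{O(1)}\log(2+R/\sigma)$ arithmetic operations, where the exponent is an absolute constant.*

The list size in part 1 cannot be reduced, because the data may be an equal mixture of $\lfloor1/\alpha\rfloor$ distant regressions.

For the lower bound, call a law $P$ on batches *$\alpha$-clean for $\beta$* if it is a mixture that puts weight at least $\alpha$ on the clean law with parameter $\beta$ and noise level $\sigma$. An SQ algorithm accesses $P$ through the oracle $\mathrm{VSTAT}(M)$, $M\ge1$. Given a $[0,1]$-valued function of a whole batch, with mean $\mu$, this oracle returns any value within $\max\{1/M,\sqrt{\mu(1-\mu)/M}\}$ of $\mu$. The parameter $M$ plays the role of the number of batches.

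**Theorem 3.4 (Matching lower bound).** *Fix $n\ge1$, $\alpha\in(0,1)$, $t\ge0$ and $0<r<r_t$. There are constants $c_0,C>0$ with the following property. Suppose a randomized algorithm makes at most $q\ge1$ queries to $\mathrm{VSTAT}(M)$ and outputs at most $q$ vectors. Suppose it has error at most $r\sigma$ with probability at least $1/2$, for every $\|\beta\|\le C\sigma$, every $\alpha$-clean law for $\beta$, and every valid oracle. Then*
$$M\ \ge\ c_0\Big(\frac{d}{\log(qd)}\Big)^{t+1}.$$

The attainable error is therefore a step function of the sample exponent. Every error above $r_t\sigma$ is attained from $O(d^t\log d)$ batches. An SQ algorithm with polynomially many queries cannot go below $r_t\sigma$ until it has $\tilde\Omega(d^{t+1})$ batches, even if its list has polynomial length.

The next result evaluates the masking cost. Put
$$D_t(n,\rho)=\sum_{|\nu|\le t}\rho^{2|\nu|}=\sum_{j=0}^t\binom{n+j-1}{j}\rho^{2j}.$$

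**Theorem 3.5 (Masking cost).** *Let $n,t\ge1$.*

1. *$\Gamma_t(n,\cdot)$ is continuous and strictly increasing on $[0,1]$, with $\Gamma_t(n,0)=1$.*
2. *$D_t(n,\rho)\le\Gamma_t(n,\rho)\le e^{2t}D_t(n,\rho)$.*
3. *$\binom{n+t}{n}\le\Gamma_t(n,1)\le\binom{n+10t}{n}$. The first inequality is an equality if $n=1$ or $t\le2$.*
4. *$\Gamma_t(n,1)=\frac{n^t}{t!}\big(1+O(n^{-1/2})\big)$, where the implied constant depends only on $t$.*

**Corollary 3.6 (Sample exponent).** *Error $O(\sigma)$ is attainable in polynomial time from $O(d^{t^*}\log d)$ batches. Any SQ algorithm with error $O(\sigma)$, polynomially many queries and a polynomial-length list needs $M=\Omega((d/\log d)^{t^*})$. Moreover:*

1. *$t^*(1,\alpha)=\lfloor1/\alpha\rfloor$, and $t^*(n,\alpha)=1$ if and only if $n\ge\lfloor1/\alpha\rfloor$.*
2. *Let $\bar t=\min\{t:\binom{n+t}t>1/\alpha\}$. Then $\bar t/10\le t^*\le\bar t$, and $t^*=\bar t$ whenever $\bar t\le3$.*
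3. *$t^*>\log(1/\alpha)/(2+\log(n+1))$.*
4. *For fixed $t$ and $\alpha\to0$, the least $n$ with $t^*(n,\alpha)\le t$ is $(1+o(1))(t!/\alpha)^{1/t}$.*
5. *If $1\le t\le\frac13\log(1/\alpha)$ and $n\ge2t\alpha^{-1/t}$, then*
$$\tfrac17\sqrt{t/n}\;\alpha^{-1/(2t)}\le r_t\le\sqrt{2t/n}\;\alpha^{-1/(2t)}.$$

By part 3, $t^*\to\infty$ along any sequence with $\alpha\to0$ and $n=\alpha^{-o(1)}$. For such batch sizes, no SQ algorithm has complexity $f(n,\alpha)\,d^{O(1)}$ with an absolute exponent, whatever the function $f$. This includes all batch sizes polylogarithmic in $1/\alpha$.

**Remark 3.7 (Why the score depends on the label).** Earlier algorithms for $n=1$ use a nonnegative polynomial of the residual that equals one at zero and has small Gaussian mean. Making that mean $O(\alpha)$ requires degree $\Omega(\alpha^{-2})$, because $K_t(0)=O(\sqrt t)$. The score (1) uses a different polynomial at each label and gains the larger factor $\mathbb E K_t(y)=t+1$.

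## 4 Examples

Table 1 lists exact exponents obtained from Corollary 3.6. A second example per source already has a large effect: at $\alpha=1/9$ it lowers the requirement from $\tilde\Theta(d^9)$ to $\tilde\Theta(d^3)$.

**Table 1.** The exponent $t^*(n,\alpha)$.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=6$ | $n=9$ |
|---|---|---|---|---|---|---|
| $\alpha=1/2$ | 2 | 1 | 1 | 1 | 1 | 1 |
| $\alpha=1/4$ | 4 | 2 | 2 | 1 | 1 | 1 |
| $\alpha=1/6$ | 6 | 3 | 2 | 2 | 1 | 1 |
| $\alpha=1/9$ | 9 | 3 | 2 | 2 | 2 | 1 |

The masking behind the first entry is easy to see in the noiseless limit. Let $y$ have density $(1+y^2)/2$ relative to $\gamma_1$. Set $u=y$ with probability $1/(1+y^2)$, and $u=-1/y$ otherwise. The first branch is the clean law and has weight $1/2$, yet $\mathbb E[u\mid y]=0$ and $\mathbb E[u^2\mid y]=1$. With any positive noise level, Lemma D.1 matches the third moment as well, which gives the exponent two.

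## 5 Conclusion

One extremal problem determines both the sample exponent and the error of efficient list-decodable regression, for every batch size. Our hardness result is for SQ algorithms. Our algorithm is polynomial for fixed $n$ and $\alpha$, but its tree search has a large constant, and it requires standard Gaussian covariates. The algorithms of Das et al. (2023) and Diakonikolas et al. (2025) allow more general covariates and, in their ranges of $n$, depend polynomially on $1/\alpha$. Combining those features with the exact exponent is open. We also do not know whether the closed form $\Gamma_t(n,1)=\binom{n+t}t$ persists when $n\ge2$ and $t\ge3$.

## A Roadmap on the proof

The upper bound has a deterministic part and a probabilistic part. Appendix B analyzes the algorithm on three events that involve only the clean batches. The events are uniform over pilot estimates, so the same data can be reused throughout. Appendix C shows that they hold once $m\ge Cd^t\log d$.

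Appendix D constructs the hard instance. Appendix E proves the results of Section 3, and Appendix F contains auxiliary lemmas. The proof of Theorem 3.5 uses only Lemmas F.1 and F.2, so the other arguments may rely on it.

Throughout,
$$\mathcal K=\{(s_1,s_2):\ 1/\Lambda\le s_1\le1,\ \ 0\le s_2\le s_1/r\}.$$
For $S\in\mathcal S$, we write $F_S$ for the $B$-Lipschitz function of Lemma F.4, which satisfies $0\le F_S\le\min\{S,B\}$.

## B Deterministic analysis

**Definition B.1.** The event $\mathcal E_1$ is that every pseudo-expectation satisfies
$$\frac1N\sum_{i\in G}\ \sup_{p\in\mathcal P_t}\big|\tilde{\mathbb E}\,p(X_iv)-1\big|\le C_1\|\Sigma\|_F^{1/2}+\zeta.$$

The event $\mathcal E_2$ is that, for every unit vector $v$ and every $s\in\mathcal K$, some $S\in\mathcal S$ satisfies
$$\frac\alpha N\sum_{i\in G}F_S(X_iv,\ s_1X_iv+s_2z_i)\ge1+4\eta.$$

The event $\mathcal E_3$ is that line 1 of Algorithm 1 changes no clean batch and that, for all $b\in\mathbb R^d$ and $a\ge0$, the fraction of $i\in G$ with $|y_{i1}-\langle x_{i1},b\rangle|\le a$ is within $\theta/2$ of its expectation.

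We assume all three events for the rest of this appendix.

**Lemma B.2.** *Every call of Filter stops after at most $m$ weight updates, and its final weights satisfy $\sum_{i\in G}(1-w_i)\le\kappa m$.*

*Proof.* Consider an update, and write $x=\|\Sigma\|_F$. Since $\Phi_w(\tilde{\mathbb E})\ge\eta$,
$$\frac1m\sum_{i=1}^mw_i\tau_i\ge\ell_w(\tilde{\mathbb E})\ge\eta+\lambda x^2.$$
Hence $\tau_{\max}>0$, and the update sets at least one positive weight to zero. This bounds the number of updates.

Every $a\ge0$ satisfies $a\le\zeta+a^4/\zeta^3$. Apply this with $a=C_1\sqrt x$, and use $\mathcal E_1$ and $N\le m$:
$$\frac1m\sum_{i\in G}w_i\tau_i\le C_1\sqrt x+\zeta\le2\zeta+\frac{C_1^4x^2}{\zeta^3}=\kappa(\eta+\lambda x^2).$$
Batch $i$ loses weight $w_i\tau_i/\tau_{\max}$. The clean batches therefore bear at most a $\kappa$-fraction of the loss in each update. The total loss over all updates is at most $m$. ∎

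**Lemma B.3.** *Suppose $\max\{\Delta/\Lambda,r\sigma\}\le\|\beta-b\|\le\Delta$, and let $v^*=(\beta-b)/\|\beta-b\|$. For some $S\in\mathcal S$, the output of $\mathrm{Filter}(b,\Delta,S)$ contains a unit vector $u$ with $\langle u,v^*\rangle\ge c$.*

*Proof.* The point $s=(\|\beta-b\|/\Delta,\ \sigma_0/\Delta)$ lies in $\mathcal K$. For $i\in G$ we have $(y_i-X_ib)/\Delta=s_1X_iv^*+s_2z_i$. Take the score $S$ that $\mathcal E_2$ provides for $(v^*,s)$. Let $w$, $\tilde{\mathbb E}$ and $\Sigma$ be the values at termination, and let $\delta_*$ denote evaluation at $v^*$.

**1) The true direction has a large score.** Each $p_i$ is nonnegative, so dropping the corrupted batches can only decrease $\sum_iw_ip_i(X_iv^*)$. Using $0\le F_S\le\min\{S,B\}$, Lemma B.2 and $1/m\ge\alpha/N$, we get
$$\ell_w(\delta_*)\ge\frac1m\sum_{i\in G}w_iF_S(X_iv^*,s_1X_iv^*+s_2z_i)-1\ge(1+4\eta)-B\kappa-1=3\eta.$$

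**2) Near-optimality forces correlation.** Put $\epsilon=\eta/(4\lambda)\le1$ and
$$J=\ell_w(\delta_*)-\ell_w(\tilde{\mathbb E})-2\lambda\,v^{*\top}\Sigma v^*+2\lambda\|\Sigma\|_F^2.$$
The mixture $(1-\epsilon)\tilde{\mathbb E}+\epsilon\delta_*$ is feasible. Its objective value exceeds that of $\tilde{\mathbb E}$ by
$$\epsilon J-\lambda\epsilon^2\|v^*v^{*\top}-\Sigma\|_F^2\ \ge\ \epsilon J-2\lambda\epsilon^2.$$
This gain is at most $\eta^2/(8\lambda)$, which gives $J\le\eta$. On the other hand, step 1 and $\Phi_w(\tilde{\mathbb E})<\eta$ give $J\ge2\eta-2\lambda v^{*\top}\Sigma v^*$. Therefore
$$v^{*\top}\Sigma v^*\ge\frac{\eta}{2\lambda}=2c^2.$$

**3) Rounding.** Eigenvalues below $c^2$ contribute at most $c^2$ to $v^{*\top}\Sigma v^*$. The remaining eigenvalues sum to at most one. One of their eigenvectors therefore satisfies $\langle u,v^*\rangle^2\ge c^2$, and both of its signs are returned. ∎

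**Lemma B.4.** *If $\|\beta-b_0\|\le\Delta$, then $\mathrm{Descend}(b_0,\Delta)$ has error at most $\max\{\Delta/\Lambda,r\sigma\}$. On every input, its size is bounded by a constant.*

*Proof.* Each node has at most $2|\mathcal S|/c^2$ children, and the depth is a constant. This proves the size bound.

Let $a=c\Delta/\Lambda$, and suppose a node $b$ satisfies $\max\{\Delta/\Lambda,r\sigma\}<\|\beta-b\|\le\Delta$. Lemma B.3 gives a child $b'$ with
$$\|\beta-b'\|^2\le\|\beta-b\|^2-2ac\|\beta-b\|+a^2\le\|\beta-b\|^2-a^2.$$
Follow such children from the root. Since $\lceil\Lambda^2/c^2\rceil a^2\ge\Delta^2$, this path reaches the claimed error no later than the last level. ∎

**Lemma B.5.** *$\mathrm{Prune}(\mathcal L,\delta)$ keeps at most $k$ vectors. If $\delta\ge\sigma$ and $\mathcal L$ has error at most $\delta$, the pruned list has error at most $A\delta$.*

*Proof.* Each kept vector covers more than $m/(k+1)$ new batches, which proves the first claim.

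On clean data, the residual of $b$ has law $N(0,\|\beta-b\|^2+\sigma_0^2)$. Let $b^*\in\mathcal L$ be within $\delta$ of $\beta$. By Chebyshev's inequality, it fails to cover a fresh clean batch with probability at most $2/W^2=\theta/2$. By the bound on the Gaussian density, a vector farther than $A\delta$ from $\beta$ covers a fresh clean batch with probability at most $W/A=\theta/2$. On $\mathcal E_3$, it follows that $b^*$ covers at least $(1-\theta)N$ clean batches, and each far vector covers at most $\theta N$.

Suppose every kept vector were far. When scanned, $b^*$ would cover at least
$$(1-(k+1)\theta)N>\frac{N}{\alpha(k+1)}\ge\frac m{k+1}$$
new batches, so it would be kept. This is a contradiction, since $A\ge1$. ∎

## C High-probability bounds for events $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$

We use the following inequality of Tropp (2016). If $Z=\sum_iZ_i$ is a sum of independent centered $d_1\times d_2$ random matrices, then
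$$\mathbb E\|Z\|_{\rm op}\le\sqrt{LV}+L\big(\mathbb E\max_i\|Z_i\|_{\rm op}^2\big)^{1/2}, \tag{3}$$
where $V=\max\{\|\mathbb EZZ^\top\|_{\rm op},\|\mathbb EZ^\top Z\|_{\rm op}\}$ and $L=4(1+2\lceil\log(d_1+d_2)\rceil)$.

**Lemma C.1.** *If $N\ge Cd^t\log d$ for a large enough constant $C$, then $\Pr(\mathcal E_1)\ge0.998$.*

*Proof.* By Lemma F.1, every Hermite coefficient of $p\in\mathcal P_t$ is at most $e^{2t}$ in absolute value. The constant coefficient is one. Hence
$$\sup_{p\in\mathcal P_t}|\tilde{\mathbb E}\,p(Xv)-1|\le e^{2t}\sum_{1\le|\nu|\le2t}|\tilde{\mathbb E}\,h_\nu(Xv)|. \tag{4}$$
Fix $\nu$ with $j=|\nu|\in\{1,\dots,2t\}$.

**Tensor form.** Let $H_l(x)$ be the symmetric tensor defined by $\langle H_l(x),v^{\otimes l}\rangle=\|v\|^lh_l(\langle x,v\rangle/\|v\|)$. For $X$ with rows $x_1,\dots,x_n$, put $H_\nu(X)=H_{\nu_1}(x_1)\otimes\dots\otimes H_{\nu_n}(x_n)$. As polynomials in $v$, the functions $h_\nu(Xv)$ and $\langle H_\nu(X),v^{\otimes j}\rangle$ have degree at most $j$ and differ by a multiple of $\|v\|^2-1$. Thus
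$$\tilde{\mathbb E}\,h_\nu(Xv)=\langle H_\nu(X),T_j\rangle,\qquad T_j=\tilde{\mathbb E}\,v^{\otimes j}.$$

For $x\sim\gamma_d$ we have $\mathbb E\langle H_l(x),v^{\otimes l}\rangle\langle H_l(x),v'^{\otimes l}\rangle=\langle v,v'\rangle^l$. The second-moment operator of $H_l(x)$ is therefore the projection onto symmetric tensors. Since the rows of $X$ are independent,
$$\mathbb E\langle H_\nu(X),T\rangle^2\le\|T\|_F^2\quad\text{for every tensor }T. \tag{5}$$
Together with Lemma F.3, this gives
$$\mathbb E\,|\tilde{\mathbb E}\,h_\nu(Xv)|\le\|\Sigma\|_F^{1/2}. \tag{6}$$

**Uniform deviation.** Let $Y_i$ be the $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ flattening of $H_\nu(X_i)$. By Lemma F.3, the same flattening of $T_j$ has nuclear norm at most one. Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\tilde{\mathbb E}}\Big|\frac1N\sum_{i\in G}|\langle H_\nu(X_i),T_j\rangle|-\mathbb E|\langle H_\nu(X),T_j\rangle|\Big|\le\frac4N\,\mathbb E\Big\|\sum_{i\in G}\varepsilon_iY_i\Big\|_{\rm op}. \tag{7}$$

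For a unit vector $a$, inequality (5) gives $\mathbb E\|Y_i^\top a\|^2=\sum_I\mathbb E\langle H_\nu(X_i),a\otimes e_I\rangle^2\le d^t$, where $I$ ranges over the columns. The same bound holds with $Y_i$ in place of $Y_i^\top$. So $V\le Nd^t$ in (3).

The tensor $H_l(x)$ is a fixed linear combination of index permutations of the tensors $x^{\otimes(l-2l')}\otimes I_d^{\otimes l'}$. These have Frobenius norm $\|x\|^{l-2l'}d^{l'/2}$. Hence $\|Y_i\|_{\rm op}\lesssim(\|X_i\|_F^2+d)^t$, and the chi-square tail bound gives
$$\big(\mathbb E\max_i\|Y_i\|_{\rm op}^2\big)^{1/2}\lesssim(d+\log N)^t.$$
By (3), the right side of (7) is at most a constant times
$$\sqrt{\frac{d^t\log d}N}+\frac{(d+\log N)^t\log d}N.$$
This tends to zero as $C\to\infty$, uniformly over $d\ge2$ and $N\ge Cd^t\log d$.

**Combining the bounds.** Take $C$ large. By Markov's inequality and a union bound over $\nu$, with probability at least $0.998$ every supremum in (7) is at most $\zeta/C_1$. Now average (4) over $G$ and apply (6). ∎

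**Lemma C.2.** *If $N\ge Cd$ for a large enough constant $C$, then $\Pr(\mathcal E_2\cap\mathcal E_3)\ge0.995$.*

*Proof.* **Event $\mathcal E_2$.** Stack the clean covariates into an $nN\times d$ Gaussian matrix. Standard Gaussian norm bounds (Vershynin, 2018) show that, with probability at least $1-2e^{-N/2}$, this matrix has operator norm at most $3\sqrt{nN}$ and $\sum_{i\in G}\|z_i\|^2\le9nN$. On this event, the map
$$(v,s)\mapsto\frac1N\sum_{i\in G}F_S(X_iv,s_1X_iv+s_2z_i)$$
is Lipschitz on $\mathbb S^{d-1}\times\mathcal K$, with a constant independent of $d$ and $N$. Its expectation is Lipschitz in the same sense.

Take a net of $e^{O(d)}$ points, fine enough that both maps change by at most $\eta/4$ on passing to the nearest net point. By Hoeffding's inequality, the deviation at a given net point exceeds $\eta/2$ with probability at most $2e^{-N\eta^2/(2B^2)}$. For large $C$, a union bound over the net and over $\mathcal S$ shows that all deviations are at most $\eta$, with probability at least $0.998$. Lemma F.4 and $\alpha\le1$ then give $\mathcal E_2$.

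**Event $\mathcal E_3$.** The sets $\{(x,y):|y-\langle x,b\rangle|\le a\}$ are intersections of two halfspaces, so they have VC dimension $O(d)$. Their expected uniform deviation is $O(\sqrt{d/N})$ (Vershynin, 2018), and Markov's inequality applies. Also by Markov's inequality, some clean batch has $\|X_i\|_F>m^2$ with probability at most $Nnd/m^4$. For large $C$, we obtain $\Pr(\mathcal E_3)\ge0.998$. ∎

## D Construction of the hard instance

**Lemma D.1.** *Let $t\ge0$ and $\rho\in(0,1)$ satisfy $\alpha\Gamma_t(n,\rho)<1$. There are a constant $\chi>0$ independent of $d$, a law $Q$ on batches, and laws $P_v$ indexed by unit vectors $v$, with densities $L_v=dP_v/dQ$, such that:*

1. *$P_v$ is $\alpha$-clean for $\beta=\sigma\rho(1-\rho^2)^{-1/2}v$;*
2. *$|\mathbb E_Q(L_v-1)(L_{v'}-1)|\le\chi\,|\langle v,v'\rangle|^{2t+2}$ for all unit vectors $v,v'$.*

*Proof.* **1) The moment cone.** Let $\mathcal J=\{\nu:|\nu|\le2t+1\}$. Identify each polynomial of degree at most $2t+1$ with its vector of Hermite coefficients in $\mathbb R^{\mathcal J}$, and let $e_0$ represent the constant one. For bounded measurable $f\ge0$ on $\mathbb R^n$, put $\mu(f)=(\mathbb E_{\gamma_n}fh_\nu)_{\nu\in\mathcal J}$. These vectors form a convex cone $\mathcal C$.

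The dual cone of $\mathcal C$ consists of the nonnegative polynomials of degree at most $2t+1$. A nonzero nonnegative polynomial has even degree, so the dual cone is generated by $\mathcal P_t$.

Fix $\epsilon>0$. For a unit vector $x\in\mathbb R^{\mathcal J}$, define
$$\xi(x)=\Big(\max_{p\in\mathcal P_t}\langle p,x\rangle+\epsilon\Big)e_0-x.$$
Then $\langle p,\xi(x)\rangle\ge\epsilon$ for all $p\in\mathcal P_t$. By Lemma F.1 and the bipolar theorem, the ball of radius $\epsilon e^{-2t}$ about $\xi(x)$ lies in the closure of $\mathcal C$. Since $\mathcal C$ is convex, $\xi(x)$ lies in its interior.

The set of all $\xi(x)$ is compact, so it is covered by finitely many simplices with vertices in $\mathcal C$. Use barycentric coordinates in the first simplex that contains $\xi(x)$. This writes $\xi(x)=\mu(f)$, where $f$ depends measurably on $x$ and $0\le f\le B_\epsilon$ for a constant $B_\epsilon$.

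**2) Matching moments at every label.** Let $x(y)=(\rho^{|\nu|}h_\nu(y))_{\nu\in\mathcal J}$. Then $\|x(y)\|\ge1$ and $\langle p,x(y)\rangle=U_\rho p(y)$. Apply step 1 to $x(y)/\|x(y)\|$ and rescale. We obtain functions $f_y$ with $0\le f_y\le B_\epsilon\|x(y)\|$ and
$$\mu(f_y)+x(y)=\omega(y)e_0,\qquad\omega(y)=g_\rho(y)+\epsilon\|x(y)\|\ge1. \tag{8}$$
Choose $\epsilon$ small enough that
$$Z:=\mathbb E_{\gamma_n}\omega=\Gamma_t(n,\rho)+\epsilon\,\mathbb E\|x(y)\|<1/\alpha.$$

**3) The laws.** Let $\pi_\rho(u,y)$ be the density, relative to $\gamma_n\otimes\gamma_n$, of a pair of $\rho$-correlated standard Gaussian vectors. Relative to independent standard Gaussian $X$ and $y$, give $P_v$ and $Q$ the densities
$$\frac{\pi_\rho(Xv,y)+f_y(Xv)}{Z}\qquad\text{and}\qquad\frac{\omega(y)}Z.$$
Both integrate to one, by the zeroth coordinate of (8). The first term of $P_v$ has mass $1/Z>\alpha$, and it is the regression model $y=\rho Xv+\sqrt{1-\rho^2}z$. Multiplying all labels by $\sigma/\sqrt{1-\rho^2}$ gives property 1 and does not affect property 2.

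**4) Correlations.** We have $L_v=L(Xv,y)$, where $L(u,y)=(\pi_\rho(u,y)+f_y(u))/\omega(y)$. Since $Z\ge1$ and $\omega\ge1$,
$$\mathbb E_QL_v^2\le2(1-\rho^2)^{-n}+2B_\epsilon^2\,\mathbb E_{\gamma_n}\|x(y)\|^2=:\chi<\infty.$$
The Hermite coefficients of $\pi_\rho(\cdot,y)$ indexed by $\mathcal J$ form the vector $x(y)$. By (8), we can therefore write
$$L(u,y)-1=\sum_{|\nu|\ge2t+2}a_\nu(y)h_\nu(u),\qquad\sum_\nu\mathbb E_Q\,a_\nu(y)^2\le\chi.$$
Under $Q$, the matrix $X$ is standard Gaussian and independent of $y$. Also $\mathbb E\,h_\nu(Xv)h_{\nu'}(Xv')=\mathbf 1\{\nu=\nu'\}\langle v,v'\rangle^{|\nu|}$. The correlation in property 2 thus equals $\sum_{|\nu|\ge2t+2}\langle v,v'\rangle^{|\nu|}\,\mathbb E_Qa_\nu^2$, and the bound follows. ∎

## E Proof of main results

### E.1 Proof of Theorem 3.3

Since $N\ge\alpha m$, Lemmas C.1 and C.2 show that $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $0.99$. We work on this event.

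We claim that $|\mathcal L|\le k$ and that $\mathcal L$ has error at most $\Delta$ whenever the loop condition is tested. This holds initially. Inside the loop, put $\delta=\Delta/(2A)$, so that $\delta\ge\max\{1,r\}\sigma$. By Lemma B.4, the union of the trees has error at most $\max\{\Delta/\Lambda,r\sigma\}\le\delta$. By Lemma B.5, pruning leaves at most $k$ vectors, with error at most $A\delta=\Delta/2$. This proves the claim.

On exit, $\Delta<2A\max\{1,r\}\sigma$, which gives part 1. The same inequality gives $\Delta/\Lambda<r\sigma$, so part 2 follows from Lemma B.4.

There are $O(\log(2+R/\sigma))$ rounds. Each makes a constant number of calls to Filter, and each call solves at most $m+1$ instances of (2). An instance is a semidefinite program of size $d^{O(t)}=m^{O(1)}$ over the bounded set of pseudo-expectations on the sphere. Line 1 bounds its coefficients polynomially in $m$, and only constant accuracy is required. The ellipsoid method gives the stated running time. ∎

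### E.2 Proof of Theorem 3.4

Choose a finite $r'\in(r,r_t)$ and put $\rho=r'/\sqrt{1+r'^2}$. Then $\alpha\Gamma_t(n,\rho)<1$. For $t\ge1$ this follows from strict monotonicity, and for $t=0$ it follows from $\alpha<1$. Take the laws of Lemma D.1, whose regression vectors are $r'\sigma v$. Set
$$a=\tfrac12(1-r^2/r'^2),\qquad K=\lceil3q(4M\chi+1/a)\rceil,\qquad\epsilon=\frac{4\log K}d.$$

Suppose $M<c_0(d/\log(qd))^{t+1}$, where $c_0\le1$. Then $\log K\le C'\log(qd)$, with $C'$ independent of $c_0$. Hence $\epsilon^{t+1}\le(4C')^{t+1}c_0/M$. Since $M\ge1$, a small enough $c_0$ ensures
$$\chi\epsilon^{t+1}\le\frac1{4M},\qquad\sqrt\epsilon\le a. \tag{9}$$
There is a set $\mathcal V$ of $K$ unit vectors whose pairwise inner products are at most $\sqrt\epsilon$ in absolute value. Indeed, by Hoeffding's inequality, $K$ normalized random sign vectors fail to have this property with probability at most $K(K-1)e^{-d\epsilon/2}<1$.

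**One query excludes few directions.** Consider a query $\phi$ with mean $\mu_0$ under $Q$ and mean $\mu_v$ under $P_v$. Let $\mathcal U$ be the set of $v\in\mathcal V$ for which $\mu_0$ is not a valid answer. If $\mu_0\in\{0,1\}$, then $\mathcal U$ is empty, because $P_v\ll Q$. Otherwise, every $v\in\mathcal U$ satisfies
$$\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\mu_v-\mu_0|\le2M(\mu_v-\mu_0)^2.$$
We have $\mu_v-\mu_0=\mathbb E_Q(\phi-\mu_0)(L_v-1)$ and $\mathrm{Var}_Q\,\phi\le\mu_0(1-\mu_0)$. Sum over $\mathcal U$ with the appropriate signs and apply Cauchy–Schwarz:
$$|\mathcal U|\sqrt{\frac{\mu_0(1-\mu_0)}{2M}}\le\sum_{v\in\mathcal U}|\mu_v-\mu_0|\le\sqrt{\mu_0(1-\mu_0)}\,\sqrt{\chi|\mathcal U|+\chi|\mathcal U|^2\epsilon^{t+1}}.$$
By (9), this gives $|\mathcal U|\le4M\chi$.

**One output serves few directions.** Suppose a vector $b$ is within $r\sigma$ of $r'\sigma v$ for $J\ge1$ elements $v\in\mathcal V$, and let $\bar v$ be their mean. The centroid minimizes the mean squared distance, so $r'^2(1-\|\bar v\|^2)\le r^2$. Hence
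$$2a\le\|\bar v\|^2\le1/J+\sqrt\epsilon,$$
and (9) gives $J\le1/a$.

**Conclusion.** Let the oracle for $P_v$ answer $\mu_0$ whenever this is valid, and $\mu_v$ otherwise. Fix the random seed, and consider the run in which every query is answered by its mean under $Q$. For all but $4qM\chi$ elements of $\mathcal V$, the actual run coincides with this one. Its output is accurate for at most $q/a$ elements. The algorithm therefore succeeds for at most $K/3$ elements of $\mathcal V$. Averaging over the seed gives a $v$ with success probability at most $1/3$. This contradicts the hypothesis with $C=r'$. ∎

### E.3 Proof of Theorem 3.5

**Part 2.** Fix $y$, and put
$$k_\rho(y)=\sum_{|\nu|\le t}\rho^{2|\nu|}h_\nu(y)^2,\qquad q_y=k_\rho(y)^{-1/2}\sum_{|\nu|\le t}\rho^{|\nu|}h_\nu(y)\,h_\nu.$$
Then $q_y^2\in\mathcal P_t$, and Jensen's inequality gives $U_\rho(q_y^2)(y)\ge(U_\rho q_y(y))^2=k_\rho(y)$. Averaging over $y$ proves the lower bound.

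By Lemma F.1 and Cauchy–Schwarz,
$$g_\rho(y)\le e^{2t}\Big(\sum_{|\nu|\le2t}\rho^{2|\nu|}h_\nu(y)^2\Big)^{1/2},$$
so $\Gamma_t\le e^{2t}\sqrt{D_{2t}}$. Every multi-index of weight at most $2t$ is a sum of two of weight at most $t$. Hence $D_{2t}\le D_t^2$, which proves the upper bound.

**Part 1.** Clearly $g_0\equiv1$. The same Cauchy–Schwarz argument gives
$$|\Gamma_t(n,\rho)-\Gamma_t(n,\rho')|\le e^{2t}\Big(\sum_{|\nu|\le2t}(\rho^{|\nu|}-\rho'^{|\nu|})^2\Big)^{1/2},$$
which proves continuity.

Let $\rho<\rho'$, and let $p$ attain $g_\rho(y)$. Then
$$g_\rho(y)=U_{\rho/\rho'}U_{\rho'}p(y)\le U_{\rho/\rho'}\,g_{\rho'}(y).$$
The kernel of $U_{\rho/\rho'}$ has a positive density. Equality would therefore force $U_{\rho'}p=g_{\rho'}$ almost everywhere, and hence $\Gamma_t(n,\rho')=1$. This contradicts part 2. The inequality is thus strict at every $y$, and integrating it gives $\Gamma_t(n,\rho)<\Gamma_t(n,\rho')$.

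**Part 3.** The lower bound is part 2 at $\rho=1$. If $p\in\mathcal P_t$ is a sum of squares $\sum_lq_l^2$, then $\deg q_l\le t$, and Cauchy–Schwarz gives
$$p(y)\le K_t(y)\sum_l\|q_l\|_2^2=K_t(y). \tag{10}$$
Recall that $\mathbb EK_t=\binom{n+t}t$. For $n=1$, every nonnegative polynomial is a sum of squares, so equality holds.

Now let $n\ge2$. Both $g_1$ and $K_t$ are rotation invariant, so we may take $y=(a,0)$ with $a=\|y\|$. Averaging $p$ over orthogonal transformations of the last $n-1$ coordinates preserves $p(y)$ and membership in $\mathcal P_t$. If $t\le2$, the average is a sum of squares by Lemma F.2, and (10) again gives equality.

For general $t$, let superscripts on $K_t$ denote the dimension, and put $f(w)=\mathbb E_{s\sim\gamma_1}p(s,w)$. Applying (10) to the univariate polynomial $p(\cdot,0)$, after normalization, gives $p(y)\le K_t^{(1)}(a)f(0)$. The radial average of $f$ is a sum of squares by Lemma F.2, so $f(0)\le K_t^{(n-1)}(0)$.

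Mehler's formula states that $\sum_jz^jh_j(x)^2=(1-z^2)^{-1/2}e^{zx^2/(1+z)}$ for $0<z<1$. It follows that
$$g_1(y)\le K_t^{(1)}(a)\,K_t^{(n-1)}(0)\le z^{-2t}(1-z^2)^{-n/2}e^{z\|y\|^2/(1+z)}.$$
Taking expectations gives $\Gamma_t(n,1)\le z^{-2t}(1-z)^{-n}$.

Set $z=2t/(n+2t)$ and $l=\min\{n,2t\}$. The entropy estimate for binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10) reads
$$\binom{n+2t}{n}\ge\frac{z^{-2t}(1-z)^{-n}}{\sqrt{8(n+2t)z(1-z)}}.$$
Since $(n+2t)z(1-z)\le l$, we obtain
$$\Gamma_t(n,1)\le\sqrt{8l}\binom{n+2t}n\le3^l\binom{n+2t}n\le\binom{n+10t}n.$$
The last step holds because the ratio of the two binomial coefficients is $\prod_{i=1}^n\frac{10t+i}{2t+i}$, whose first $l$ factors are at least $3$.

**Part 4.** The lower bound follows from part 3. For the upper bound, again take $y=(a,0)$, and let $p_0(u_1)=\mathbb E[p(u)\mid u_1]$. By (10), $p_0(a)\le\sum_{j\le t}h_j(a)^2$.

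The Hermite expansion of $p-p_0$ involves only indices $(j,\nu')$ with $\nu'\neq0$. We have $|h_{\nu'}(0)|\le1$, and $h_{\nu'}(0)=0$ unless all entries of $\nu'$ are even. There are at most $n^l$ such indices of weight $2l$. Lemma F.1 and Cauchy–Schwarz give
$$g_1(y)\le\sum_{j\le t}h_j(a)^2+e^{2t}\Big(\sum_{l=1}^tn^l\sum_{j\le2t-2l}h_j(a)^2\Big)^{1/2}.$$
Since $a^2\sim\chi_n^2$, we have $\mathbb Eh_j(a)^2=n^j/j!+O(n^{j-1})$. The right side therefore has expectation at most $n^t/t!+O(n^{t-1/2})$. ∎

### E.4 Proof of Corollary 3.6

By definition, $r_{t^*}<\infty=r_{t^*-1}$. The first two statements follow from Theorem 3.3 at $t=t^*$ and Theorem 3.4 at $t=t^*-1$.

Parts 1 and 2 follow from Theorem 3.5(3). Part 3 follows from $1/\alpha<\Gamma_{t^*}(n,1)\le e^{2t^*}(n+1)^{t^*}$. Part 4 follows from Theorem 3.5(4).

For part 5, the bound $D_t\ge(n\rho^2/t)^t$ gives $\rho_t^2\le t\alpha^{-1/t}/n\le1/2$. Hence $r_t^2\le2t\alpha^{-1/t}/n$. Next put $x=e^{-3}\alpha^{-1/t}\ge1$ and $\rho^2=xt/(2n)$. Since $t\le n$,
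$$\Gamma_t(n,\rho)\le e^{2t}\sum_{j\le t}\frac{(2n\rho^2)^j}{j!}\le e^{3t}x^t=\frac1\alpha.$$
Thus $r_t^2\ge\rho_t^2\ge t\alpha^{-1/t}/(2e^3n)$, and $2e^3<49$. ∎

## F Technical lemmas

**Lemma F.1.** *Every $p\in\mathcal P_t$ satisfies $\|p\|_2\le e^{2t}$. In particular, $\mathcal P_t$ is compact.*

*Proof.* For $q>2$, Gaussian hypercontractivity gives $\|p\|_q\le(q-1)^t\|p\|_2$. Interpolating $L_2$ between $L_1$ and $L_q$ yields $\|p\|_2\le(q-1)^{tq/(q-2)}\|p\|_1$. Use $\|p\|_1=1$ and let $q\downarrow2$. The set $\mathcal P_t$ is thus bounded, and it is closed in a finite-dimensional space. ∎

**Lemma F.2.** *Let $p(s,w)=P(s,\|w\|^2)$ be a nonnegative polynomial on $\mathbb R\times\mathbb R^{n-1}$, with $n\ge2$. If $\deg p\le4$, or if $p$ does not depend on $s$, then $p$ is a sum of squares.*

*Proof.* The polynomial $P(s,x^2)$ is nonnegative on $\mathbb R^2$. It is either univariate or bivariate of degree at most four, so it is a sum of squares (Hilbert, 1888). Write each squared polynomial as $A_l(s,x^2)+xB_l(s,x^2)$, and average over $x\mapsto-x$. This gives
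$$P(s,a)=\sum_l\big(A_l(s,a)^2+aB_l(s,a)^2\big).$$
Substituting $a=\sum_iw_i^2$ proves the claim. ∎

**Lemma F.3.** *Let $1\le j\le2t$ and $T_j=\tilde{\mathbb E}\,v^{\otimes j}$. Then $\|T_j\|_F^2\le\|\Sigma\|_F$, and the $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ flattening of $T_j$ has nuclear norm at most one.*

*Proof.* Let $\mathbb M=\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ act on polynomials in $(v,v')$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so $\mathbb M$ is nonnegative on squares of polynomials of degree at most $t$ in each argument. Also $\|T_j\|_F^2=\mathbb M\langle v,v'\rangle^j$.

For $0\le l\le t-1$, Lagrange's identity gives
$$\langle v,v'\rangle^{2l}\big(\|v\|^2\|v'\|^2-\langle v,v'\rangle^2\big)=\sum_{i<i'}\big(\langle v,v'\rangle^l(v_iv'_{i'}-v_{i'}v'_i)\big)^2.$$
Applying $\mathbb M$ yields $1=\|T_0\|_F\ge\|T_2\|_F\ge\dots\ge\|T_{2t}\|_F$. Since $T_2=\Sigma$, this proves the first claim for even $j$. For $j=2l+1$, Cauchy–Schwarz for $\mathbb M$ gives $\|T_j\|_F^2\le\|T_{2l}\|_F\|T_{2l+2}\|_F\le\|\Sigma\|_F$.

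For the second claim, write the moment matrix as a Gram matrix: $\tilde{\mathbb E}[v^Iv^{I'}]=\langle a_I,a_{I'}\rangle$ for index tuples $I,I'$ of length at most $t$. For each $l\le t$, we have $\sum_{I\in[d]^l}\|a_I\|^2=\tilde{\mathbb E}\|v\|^{2l}=1$. The flattening is therefore a product of two matrices of Frobenius norm one. ∎

**Lemma F.4.** *There are a finite family $\mathcal S$ of scores, a constant $B\ge1$, and $B$-Lipschitz functions $F_S$ with $0\le F_S\le\min\{S,B\}$, such that for every $s\in\mathcal K$ some $S\in\mathcal S$ satisfies*
$$\alpha\,\mathbb E\,F_S(u,s_1u+s_2z)>1+5\eta,$$
*where $u,z\sim\gamma_n$ are independent. The coefficients of $S(\cdot,y)$ can be computed from $y$ in a constant number of operations.*

*Proof.* Fix $s\in\mathcal K$, and put $y=(s_1u+s_2z)/\|s\|$. Then $u$ and $y$ are standard Gaussian vectors with correlation $\rho=s_1/\|s\|\ge r/\sqrt{1+r^2}$. By Theorem 3.5(1), $\alpha\Gamma_t(n,\rho)\ge1+6\eta$.

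Apply monotone convergence along a countable dense subset of $\mathcal P_t$. We obtain $p_1,\dots,p_J\in\mathcal P_t$ and $\epsilon>0$ such that $\bar g=\max_lU_\rho p_l$ satisfies $\alpha(\mathbb E\bar g(y)-\epsilon)>1+5\eta$. Let $\psi_l(y)$ be weights that sum to one and are proportional to $(U_\rho p_l(y)-\bar g(y)+\epsilon)_+$. Then
$$S(u,y')=\sum_l\psi_l(y'/\|s\|)\,p_l(u)$$
is a score computable in a constant number of operations. It satisfies
$$\mathbb ES(u,s_1u+s_2z)=\mathbb E\sum_l\psi_l(y)\,U_\rho p_l(y)\ge\mathbb E\bar g(y)-\epsilon.$$

The bounded Lipschitz functions $x\mapsto\min\{j,\ \inf_{x'}(S(x')+j\|x-x'\|)\}$ increase to $S$ as $j\to\infty$. One of them therefore satisfies the required strict inequality at $s$; call it $F_S$. By continuity, the inequality holds on a neighborhood of $s$. Finitely many such neighborhoods cover the compact set $\mathcal K$. Let $\mathcal S$ consist of the corresponding scores, and let $B$ be the largest index $j$ used. ∎
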